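# Unbiased estimation of regression coefficients in mixtures with varying concentrations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Exactly unbiased estimation of the regression coefficients of one component is studied in a mixture with known varying concentrations. The weighted least squares estimator used in this model has no expectation. It is shown that an unbiased estimator with a finite $q$-th moment exists if and only if $\rho>d-1+q$. Here $d$ is the number of coefficients and $\rho$ is the least number of observations after whose removal the concentrations no longer identify the component. An explicit unbiased estimator is constructed which is asymptotically equivalent to the least squares one. It yields bounded confidence ellipsoids with mean volume of order $n^{-d/2}$.

## 1 Introduction

The subject of this paper is unbiased estimation in linear regression when every observed subject belongs to one of $M$ subpopulations, each with its own regression. Only the probabilities of membership (the concentrations) are known, and they vary from subject to subject. If the memberships were observed, ordinary least squares would be unbiased. We ask whether any estimator keeps this property when they are hidden, and what is required of the concentrations.

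In [9] Liubashenko and Maiboroda introduced a least squares estimator with the minimax weights of [10] and proved its asymptotic normality. In [12] Miroshnichenko and Maiboroda built confidence ellipsoids around it. Our question comes from their tables of average volumes. In their Experiment 2 the average for the second component is $0.25$ at $n=10^4$, but $1.8\cdot10^5$ at $n=10^3$ and $4.4\cdot10^{10}$ at $n=100$. They attribute such values to poor estimation of the dispersion matrix. We show that there is also a problem with the center of the ellipsoid: it has no expectation, however large $n$ is.

The weighted estimator has the form of a just-identified instrumental variables estimator, for which the absence of moments is classical [8]. In the normal instrumental variables model no unbiased estimator exists [6]. If the sign of the first stage is known one exists, but with a single instrument it has no moments of order above one [1].

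For mixtures the answer is different, and it depends on a single integer $\rho_k$ calculated from the concentrations. The $d$ coefficients of the $k$-th component can be estimated without bias if and only if $\rho_k\ge d+1$. A finite variance is possible if and only if $\rho_k\ge d+2$. For generic concentrations these conditions read $n\ge M+d$ and $n\ge M+d+1$. In large samples, unbiasedness can be obtained with the same asymptotic covariance as in [9].

Unbiased estimators of linear functionals of a component are well known [10]. We have not found an existence criterion for nonlinear functionals, or an unbiased estimator of the regression coefficients, in the literature on this model.

Several of our tools are borrowed. For homogeneous samples, the relation between unbiased estimability and polynomial degree is due to Halmos [5] and Bickel and Lehmann [2]. U-statistics and their projections are due to Hoeffding [7]. Minimax weights recalculated without one observation were used for the jackknife in [11], and we iterate this operation. The number $\rho_k$ is a real analogue of a coordinate of the separation vector of a linear code [4]. The algebra in Lemma 1 is close to the description of the minimum distance of a code by products of linear forms [14].

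Section 2 describes the model and defines $\rho_k$. Section 3 deals with the least squares estimator. In Section 4 we construct unbiased estimators for general functionals. The main result, Theorem 3, is proved in Section 5. Sections 6 and 7 treat asymptotics and confidence ellipsoids, and Section 8 concludes.

## 2 The model

There are $n$ independent subjects. The $j$-th one belongs to an unobserved component $\kappa_j\in\{1,\dots,M\}$. The probabilities $p_j^m=\mathsf P\{\kappa_j=m\}$ are known, and $\mathbf p_j=(p_j^1,\dots,p_j^M)^T$. We observe $\xi_j=(Y_j,X_j)$, where
$$Y_j=X_j^T\mathbf b^{\kappa_j}+\varepsilon_j .$$
The distribution of $\xi_j$ given $\kappa_j=m$ is $F_m$, so $\xi_j$ has the distribution $P_j=\sum_m p_j^mF_m$. The parameter of interest is $\mathbf b^k\in\mathbb R^d$ for a fixed $k$.

The regressors take values in a space $\mathcal X$. It is either $\mathbb R^d$ or, for regression with an intercept, $\{1\}\times\mathbb R^{d-1}$ with $d\ge2$. Densities of regressors refer to the Lebesgue measure on $\mathcal X$. The origin $x_0$ of $\mathcal X$ is $0$ in the first case and $(1,0,\dots,0)^T$ in the second. We write $\|\cdot\|$ for the Euclidean norm of a vector or of the entries of a matrix, and $\|\cdot\|_q$ for the $L^q$ norm of a random one.

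For $q\ge1$, the model $\mathcal M_q$ consists of all $(F_1,\dots,F_M)$ with arbitrary $\mathbf b^1,\dots,\mathbf b^M$ such that, within each component,

1. the error is independent of the regressors, has zero mean and has a finite absolute moment of order $q$;
2. the regressors have a density and finite moments of all orders, and for some $C<\infty$
$$\mathsf P\{|v^TX|\le t\mid\kappa=m\}\le Ct\quad\text{for all } t>0,\ \|v\|=1. \tag{1}$$

Assumption 2 holds for nondegenerate normal regressors and for bounded densities with bounded support. See [13] on the role of conditions like (1) in ordinary least squares.

Define the *depth* of the $k$-th component by
$$\rho_k=\min\bigl\{\#\{j:\ \mathbf p_j^Tz\ne0\}:\ z\in\mathbb R^M,\ z_k=1\bigr\}. \tag{2}$$
Let $e_k$ be the $k$-th coordinate vector of $\mathbb R^M$. By linear duality, $\rho_k$ is the least size of a set $J$ such that $e_k\notin\operatorname{span}\{\mathbf p_j,\ j\notin J\}$.

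If all memberships are known, $\rho_k$ is the number of subjects from the $k$-th component. If the concentrations are constant and $p^k_j<1$, then $\rho_k=0$. If $n\ge M$ and any $M$ of the vectors $e_k,\mathbf p_1,\dots,\mathbf p_n$ are linearly independent, then $\rho_k=n-M+1$. The last case holds almost surely in the simulations of [12].

Let $\Gamma_n=n^{-1}\sum_j\mathbf p_j\mathbf p_j^T$. Since $\|\mathbf p_j\|\le1$, its eigenvalues lie in $[\det\Gamma_n,1]$. For a minimizer $z$ in (2) we have $nz^T\Gamma_nz\le\rho_k\|z\|^2$, so
$$\rho_k\ge n\det\Gamma_n. \tag{3}$$

## 3 Moments of the least squares estimator

Let $\det\Gamma_n>c>0$. The minimax weights $a_j^m=\mathbf p_j^T\Gamma_n^{-1}e_m$ satisfy
$$\frac1n\sum_ja_j^m\mathbf p_j=e_m,\qquad \frac1n\sum_ja_j^m=1,\qquad |a_j^m|\le\frac1c. \tag{4}$$
Put $w_j=a_j^k/n$. The estimator of [9] is
$$\hat{\mathbf b}^{LS}(m)=\bigl(\hat D^{(m)}\bigr)^{-1}\frac1n\sum_ja_j^mX_jY_j,\qquad \hat D^{(m)}=\frac1n\sum_ja_j^mX_jX_j^T .$$

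Denote $D^{(m)}=\mathsf E[XX^T\mid\kappa=m]$, $D=D^{(k)}$, $\sigma_m^2=\operatorname{Var}[\varepsilon\mid\kappa=m]$ and $\Delta_m=\mathbf b^m-\mathbf b^k$. Assume for the moment that the limits
$$\alpha_{ml}=\lim_{n\to\infty}\frac1n\sum_j(a_j^k)^2p_j^mp_j^l \tag{5}$$
exist, and put $\alpha_m=\sum_l\alpha_{ml}$. The asymptotic covariance of $\hat{\mathbf b}^{LS}(k)$ found in [9] is $V=D^{-1}\Sigma D^{-1}$, where
$$\Sigma=\sum_m\alpha_m\Bigl(\sigma_m^2D^{(m)}+\mathsf E\bigl[(X^T\Delta_m)^2XX^T\mid\kappa=m\bigr]\Bigr)-\sum_{m,l}\alpha_{ml}D^{(m)}\Delta_m\Delta_l^TD^{(l)}. \tag{6}$$

The estimator $\hat V_n$ of [12] is obtained by substitution. Each $\mathbf b^m$ is replaced by $\hat{\mathbf b}^{LS}(m)$, and each moment of the $m$-th component by its sample mean with weights $a_j^m$. The variance $\sigma_m^2$ is replaced by the weighted mean $\hat\sigma_m^2$ of squared residuals. The $\alpha$'s are replaced by their prelimit values $\hat\alpha$. By (4) and the Cauchy–Schwarz inequality, $\hat\alpha_k\ge1$. The confidence set is
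$$B^{LS}_\alpha=\bigl\{\beta:\ n(\beta-\hat{\mathbf b}^{LS}(k))^T\hat V_n^{-1}(\beta-\hat{\mathbf b}^{LS}(k))\le Q\bigr\},$$
where $Q$ is the $(1-\alpha)$-quantile of $\chi_d^2$.

**Theorem 1.** *Assume that*

1. *the model $\mathcal M_1$ holds, and the regressors and errors of all components have continuous positive densities;*
2. *for some $c>0$ and all large $n$, $\det\Gamma_n>c$ and $p_j^k\le1-c$ for all $j$.*

*Then for every sufficiently large $n$*

1. $\mathsf E\|\hat{\mathbf b}^{LS}(k)\|=\infty$;
2. *with positive probability $\hat V_n$ has a negative eigenvalue, so that $B_\alpha^{LS}$ is undefined or has infinite volume.*

*Proof.* By (4), for each $m$ at least $cn$ of the weights $a_j^m$ are positive. Further, $\sum_jw_j(1-p_j^k)=0$. So the negative and positive parts of the weights satisfy $\sum_jw_j^-\ge c\sum_jw_j^+\ge c$. It follows that $a_j^k\le-c/2$ for at least $c^2n/2$ indices $j$.

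We will use the following configuration. Let real weights $v_j$ have a positive sum, and let $I$ be a set of $d$ indices with positive weights. Put $x_j=x_0$ for $j\notin I$. Without an intercept, let $x_i$, $i\in I$, be a basis. With an intercept, let $x_i=(1,u_i)$, where the $u_i$ span $\mathbb R^{d-1}$ and $\sum_{i\in I}v_iu_i=0$. In both cases $\sum_jv_jx_jx_j^T$ is positive definite. In particular, $\det\hat D^{(m)}$ is a nonzero polynomial in the regressors, and the estimators $\hat{\mathbf b}^{LS}(m)$ are defined almost surely.

*Statement 1.* Let, say, $w_1<0$. Condition on any vector of memberships which has positive probability. Given the regressors, $\hat{\mathbf b}^{LS}(k)$ is the sum of $w_1(\hat D^{(k)})^{-1}X_1\varepsilon_1$ and a term independent of $\varepsilon_1$. For a centered random vector $Z$ and a constant $u$,
$$\mathsf E\|u+Z\|\ge\max\bigl(\|u\|,\ \mathsf E\|Z\|-\|u\|\bigr)\ge\tfrac12\mathsf E\|Z\|.$$
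So it suffices to show that $\mathsf E\|(\hat D^{(k)})^{-1}X_1\|=\infty$.

By the configuration above, $D_0=\sum_{j\ge2}w_jX_jX_j^T$ is positive definite with positive probability. Fix such a $D_0$. For $X_1=x$,
$$(\hat D^{(k)})^{-1}x=\frac{D_0^{-1}x}{\omega(x)},\qquad\omega(x)=1+w_1x^TD_0^{-1}x .$$
The quadratic function $\omega$ is strictly concave on $\mathcal X$ and takes a positive value there. Indeed, $\omega(0)=1$, and with an intercept $\omega=1/(1-w_1)$ at the point $D_0x_0/(1-w_1)\in\mathcal X$. Thus $\omega$ has simple zeros on the boundary of an ellipsoid in $\mathcal X$, and $D_0^{-1}x\ne0$ on this boundary. Since $1/|\omega|$ is not integrable near it, the statement follows.

*Statement 2.* Take a set $A$ of $M+1$ indices with $a_j^k\le-c/2$. Consider data with $X_j=x_0$ for $j\in A$ and $Y_j=0$ for $j\notin A$. Choose the remaining responses so that $\sum_{j\in A}Y_j\mathbf p_j=0$ and $\sum_{j\in A}Y_j^2=n$. By the configuration above, all $\hat D^{(m)}$ are nonsingular for a dense open set of values of $X_i$, $i\notin A$.

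For such data all $\hat{\mathbf b}^{LS}(m)$ vanish, $|\hat\sigma_m^2|\le1/c$ and $\hat\sigma_k^2\le-c/2$. The estimate of $\Sigma$ reduces to
$$\frac1n\sum_i\nu_iX_iX_i^T,\qquad\nu_i=\sum_m\hat\alpha_m\hat\sigma_m^2a_i^m .$$
The $\nu_i$ do not depend on the regressors and are bounded uniformly in $n$. Also $n^{-1}\sum_i\nu_ip_i^k=\hat\alpha_k\hat\sigma_k^2\le-c/2$. So, for large $n$, $\nu_i<0$ for some $i\notin A$.

Taking this $X_i$ far from the origin, we get a negative eigenvalue of the estimate of $\Sigma$, and hence of $\hat V_n$. By continuity it persists in a neighborhood of the data point, and this neighborhood has positive probability. If $\hat V_n$ is nonsingular, $B_\alpha^{LS}$ then contains an open cone. ∎

**Note.** The possibility of an unbounded $B_\alpha^{LS}$ for small $n$ is pointed out in [12], and the simulations there use corrected weights in $\hat V_n$. Statement 2 does not concern that correction. Statement 1 still applies, since the center of the ellipsoid is unchanged.

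## 4 Sequential minimax weights

In this section and the next one, $n$ and the concentrations are arbitrary. For a set $J\subset\{1,\dots,n\}$ with $|J|<\rho_k$, put
$$\Gamma^J=\sum_{i\notin J}\mathbf p_i\mathbf p_i^T,\qquad w_j^J=\mathbf p_j^T(\Gamma^J)^+e_k,\quad j\notin J,$$
where $+$ denotes the Moore–Penrose inverse. The vector $e_k$ lies in the range of $\Gamma^J$, so
$$\sum_{j\notin J}w_j^J\mathbf p_j=e_k. \tag{7}$$
If $\Gamma_n$ is nonsingular, then $w_j^\emptyset=w_j$.

Let $1\le r\le\rho_k$. For an ordered tuple $\mathbf j=(j_1,\dots,j_r)$ of distinct indices and a kernel $h$ of $r$ arguments, define
$$W(\mathbf j)=w_{j_1}^{\emptyset}\,w_{j_2}^{\{j_1\}}\cdots w_{j_r}^{\{j_1,\dots,j_{r-1}\}},\qquad U_r(h)=\sum_{\mathbf j}W(\mathbf j)\,h(\xi_{j_1},\dots,\xi_{j_r}).$$
This is sampling without replacement with signed probabilities, which are recalculated after every draw.

**Lemma 1.** *If $h$ is integrable with respect to every product $F_{m_1}\times\dots\times F_{m_r}$, then $\mathsf EU_r(h)=\int h\,dF_k^r$.*

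*Proof.* Sum over $j_r$, then over $j_{r-1}$, and so on, applying (7) each time. This gives $\sum_{\mathbf j}W(\mathbf j)\,P_{j_1}\times\dots\times P_{j_r}=F_k^r$. ∎

So, for unbiased estimation, the mixture is worth at least $\rho_k$ direct observations from $F_k$. In convex models it is worth exactly that many.

**Theorem 2.** *Let $\mathcal F$ be a convex set of probability distributions and let $\theta:\mathcal F\to\mathbb R$. The following statements are equivalent.*

1. *There is a statistic $T(\xi_1,\dots,\xi_n)$ with $\mathsf ET=\theta(F_k)$ for all $F_1,\dots,F_M\in\mathcal F$.*
2. *There is a kernel $h$ with $\theta(F)=\int h\,dF^{\rho_k}$ for all $F\in\mathcal F$. (For $\rho_k=0$ this means that $\theta$ is constant.)*

*Proof.* If statement 2 holds, then $h$ is integrable with respect to $(M^{-1}\sum_mF_m)^{\rho_k}$, and Lemma 1 applies.

Let statement 1 hold. Fix $G\in\mathcal F$ and a minimizer $z$ in (2). Put
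$$\ell_j=\mathbf p_j^Tz,\qquad S=\{j:\ \ell_j\ne0\},\qquad|S|=\rho_k. \tag{8}$$
For $F\in\mathcal F$ and real $s$, let $F^{[s]}=(1-s)G+sF$. The statistic $T$ is integrable with respect to $(F^{[1/2]})^n$. Therefore
$$\Psi(t)=\int T\prod_{j=1}^nF^{[\mathbf p_j^Tt]}(d\xi_j)$$
is a polynomial in $t\in\mathbb R^M$. On $[0,1]^M$ it equals $\theta(F^{[t_k]})$, so it depends on $t_k$ only. Hence
$$\theta(F)=\Psi(z)=\sum_{A\subset S}\ \prod_{j\in A}\ell_j\prod_{j\in S\setminus A}(1-\ell_j)\int T_A\,dF^{|A|}.$$
Here $T_A$ is the integral of $T$ with respect to $G$ in all arguments outside $A$, taken as zero where this integral does not exist. The functions $T_A$ do not depend on $F$ and have at most $\rho_k$ arguments. ∎

## 5 Existence of unbiased estimators for $\mathbf b^k$

Theorem 2 does not settle the regression problem, because the set of regression distributions is not convex. Independence of errors and regressors is a strong restriction, and it could conceivably replace the missing variation of concentrations. We show that for unbiased estimation it does not.

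For $r\ge d$ observations, let $\mathbf X$ be their $r\times d$ matrix of regressors and $\mathbf Y$ their vector of responses. Define
$$h_r=(\mathbf X^T\mathbf X)^{-1}\mathbf X^T\mathbf Y,\qquad\hat{\mathbf b}^U_r=U_r(h_r). \tag{9}$$
In $\hat{\mathbf b}^U_r$ the signed weights are applied after the inversion, so only positive definite matrices are inverted.

**Theorem 3.** *Let $q\ge1$. An estimator $T$ such that*
$$\mathsf ET=\mathbf b^k\quad\text{and}\quad\mathsf E\|T\|^q<\infty\quad\text{throughout }\mathcal M_q \tag{10}$$
*exists if and only if*
$$\rho_k>d-1+q .$$
*In this case (10) holds for $T=\hat{\mathbf b}^U_r$ with any integer $r$ such that $d-1+q<r\le\rho_k$.*

For example, let $M=2$. Take $d$ subjects known to belong to the first component, and any positive number of subjects with concentrations $(1/2,1/2)$. Then $\rho_1=d$, and $\mathbf b^1$ has no unbiased estimator. Adding one subject known to belong to the *second* component gives $\rho_1=d+1$, and such an estimator exists.

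We need a lemma on the least singular value $s$ of $\mathbf X$. Let $\mathbb B$ be the unit ball of $\mathcal X$ centered at $x_0$.

**Lemma 2.** *Let $\mathbf X$ have independent rows $X_1^T,\dots,X_r^T$, where $r\ge d$.*

1. *If each row satisfies (1), then $\mathsf Es^{-q}<\infty$ for $0<q<r-d+1$.*
2. *If the rows are uniform on $\mathbb B$, then $\mathsf Es^{-q}=\infty$ for $q\ge r-d+1$.*

*Proof.* By (1), any $d$ rows are almost surely linearly independent. For a set $I$ of $d-1$ rows, let $v_I$ be a unit vector orthogonal to them and $\delta_I$ their Gram determinant. For $d=1$ put $v_\emptyset=\delta_\emptyset=1$.

*Statement 1.* Let $I$ maximize $\delta_I$, and let $N=\binom r{d-1}$. Denote the eigenvalues of $\mathbf X^T\mathbf X$ by $\lambda_1\ge\dots\ge\lambda_d=s^2$. Their elementary symmetric functions are the sums of principal minors of $\mathbf X\mathbf X^T$. So for every $i\notin I$
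$$\lambda_1\cdots\lambda_{d-1}\le N\delta_I,\qquad\lambda_1\cdots\lambda_d\ge\delta_I(v_I^TX_i)^2 .$$
Thus $|v_I^TX_i|\le\sqrt N\,s$ for all $r-d+1$ rows outside $I$. Take a union bound over $I$ and condition on the rows in $I$. Then (1) gives $\mathsf P\{s\le t\}\le N(C\sqrt N\,t)^{r-d+1}$.

*Statement 2.* Take $I=\{1,\dots,d-1\}$. Then $s\le\|\mathbf Xv_I\|\le\sqrt r\max_{i\ge d}|v_I^TX_i|$. The function $x\mapsto v_I^Tx$ is affine and 1-Lipschitz on $\mathcal X$. Without an intercept it vanishes at $x_0$. With an intercept it vanishes at $X_1$, which lies within distance $1/2$ of $x_0$ with positive probability.

So, with positive probability, $\mathbb B$ contains a ball of radius $1/2$ centered at a zero of this function. On this event, given the rows in $I$, each remaining row satisfies $|v_I^TX_i|\le t$ with probability at least $c_1t$ for $t\le1/2$. Hence $\mathsf P\{s\le t\}\ge c_2t^{r-d+1}$ for small $t$, where $c_1,c_2>0$. ∎

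*Proof of Theorem 3. Sufficiency.* For any fixed memberships of the $r$ arguments,
$$\|h_r\|\le s^{-1}\sum_{i=1}^r\Bigl(\max_m\|\mathbf b^m\|\,\|X_i\|+|\varepsilon_i|\Bigr). \tag{11}$$
By Lemma 2, $s^{-1}$ has a finite moment of some order greater than $q$. The regressors have all moments, and the errors are independent of $s$. So $h_r\in L^q$ by the Hölder inequality, and $\hat{\mathbf b}^U_r\in L^q$. Since $\int h_r\,dF_k^r=\mathbf b^k$, Lemma 1 gives unbiasedness.

*Necessity.* Let $T$ satisfy (10), and write $\rho=\rho_k$. We will extract from $T$ a left inverse of the $\rho\times d$ design matrix with entries in $L^q$.

*Step 1. Linearization.* Let all errors have the logistic density $f$, for which $-f'(y)/f(y)=\tanh(y/2)$. Let the regressors of the $m$-th component have a bounded density $g_m$ on $\mathbb B$. These distributions belong to $\mathcal M_q$. The density of the sample is
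$$\prod_{j=1}^n\sum_mp_j^m\,g_m(x_j)\,f(y_j-x_j^T\mathbf b^m).$$
We have $|f'/f|\le1$, and $\mathbb B$ is bounded. So, for bounded $\mathbf b^m$, this density and its derivatives in the $\mathbf b^m$ are dominated by a multiple of $\prod_jf(y_j)$.

Applying (10) with uniform regressors and zero coefficients, we see that $\|T\|^q$ is integrable against $\prod_jf(y_j)$ on $\mathbb B^n\times\mathbb R^n$. We may therefore differentiate the identity $\mathsf ET=\mathbf b^k$ in $\mathbf b^m$ at $\mathbf b^1=\dots=\mathbf b^M=0$. With $\mathbf I$ the $d\times d$ unit matrix, this gives
$$\sum_jp_j^m\int_{\mathbb B^n}\tau_j(x)\,x_j^T\,g_m(x_j)\prod_{i\ne j}\Bigl(\sum_lp_i^lg_l(x_i)\Bigr)dx=\mathbb 1\{m=k\}\,\mathbf I, \tag{12}$$
where
$$\tau_j(x)=\int T(x,y)\tanh(y_j/2)\prod_if(y_i)\,dy .$$
By the Jensen inequality, $\tau_j\in L^q(\mathbb B^n)$.

*Step 2. Extension to signed densities.* Let $u$ be the uniform density on $\mathbb B$, and let $\varphi$ be a bounded function on $\mathbb B$ with zero integral. Put $g_l=u+t_l\varphi$. These are probability densities for $t\in\mathbb R^M$ near zero. Both sides of (12) are polynomials in $t$, so (12) holds for all $t\in\mathbb R^M$.

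Take $z$, $\ell_j$ and $S$ as in (8). For each $m$ with $z_m\ne0$, use the $m$-th identity (12) at the point $t=z/z_m$. At this point $g_m$ equals $g=u+\varphi$, which is the same function for all these $m$. We get
$$\sum_jp_j^m\int\tau_j(x)\,x_j^T\,g(x_j)\prod_{i\ne j}\Bigl(u(x_i)+\frac{\ell_i}{z_m}\varphi(x_i)\Bigr)dx=\mathbb 1\{m=k\}\,\mathbf I. \tag{13}$$

*Step 3. Cancellation of the highest degree.* Multiply (13) by $z_m^{\rho+1}$, sum over these $m$ and expand the products. Since $z_k=1$,
$$\sum_j\sum_{A\subset S\setminus\{j\}}c_{j,A}\int\tau_j(x)\,x_j^T\,g(x_j)\prod_{i\in A}\varphi(x_i)\prod_{i\notin A\cup\{j\}}u(x_i)\,dx=\mathbf I, \tag{14}$$
where
$$c_{j,A}=\Bigl(\prod_{i\in A}\ell_i\Bigr)\sum_{m=1}^Mp_j^mz_m^{\rho+1-|A|}.$$
The indices with $z_m=0$ may be included in the last sum because the exponent is positive.

If $|A|=\rho$, then $A=S$ and $j\notin S$. In this case the last sum is $\ell_j=0$. So only the sets with $|A|\le\rho-1$ contribute to (14). In particular $\rho\ge1$, since otherwise the left-hand side would vanish.

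*Step 4. The left inverse.* Substitute $\varphi=g-u$ in (14) and integrate out all variables which carry the factor $u$. Each term then contains at most $\rho$ factors $g$, including $g(x_j)$. Using $\int g=1$, add dummy variables to make their number exactly $\rho$. We obtain a function $\lambda\in L^q(\mathbb B^\rho;\mathbb R^d)$, not depending on $g$, such that
$$\int_{\mathbb B^\rho}\lambda(x_1,\dots,x_\rho)\,x_1^T\prod_{i=1}^\rho g(x_i)\,dx=\mathbf I$$
for every bounded $g$ with $\int g=1$.

Average $\lambda\,x_1^T$ over all permutations of the variables. The result has the form $L(x)\mathbf X$, where $\mathbf X$ has rows $x_1^T,\dots,x_\rho^T$ and $L$ is a $d\times\rho$ matrix with entries in $L^q(\mathbb B^\rho)$. The symmetric function $\Phi=L\mathbf X-\mathbf I$ satisfies $\int\Phi\prod_ig(x_i)\,dx=0$ whenever $\int g=1$. By homogeneity and continuity the same holds for every bounded $g$. Polarization shows that $\Phi$ has zero integral over every product of measurable sets. Hence
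$$L(x)\mathbf X=\mathbf I\quad\text{a.e. on }\mathbb B^\rho .$$
This implies $\rho\ge d$ and $s^{-1}\le\|L\|\in L^q(\mathbb B^\rho)$. By the second statement of Lemma 2, $q<\rho-d+1$. ∎

**Note.** The proof shows that the condition remains necessary when the errors are known to be standard logistic and the regressors are known to be bounded. It also remains necessary for randomized estimators, which can be replaced by their conditional expectations given the data.

## 6 Asymptotic behavior of the unbiased estimator

We now let the order of the kernel grow slowly, and write $\hat{\mathbf b}^U=\hat{\mathbf b}^U_{r_n}$.

**Theorem 4.** *Assume that*

1. *the model $\mathcal M_2$ holds;*
2. *$\det\Gamma_n>c>0$ for all large $n$, and the limits (5) exist;*
3. *$r_n\to\infty$ and $r_n=o(\ln n)$.*

*Then*

1. *$\mathsf E\hat{\mathbf b}^U=\mathbf b^k$ for all large $n$, and $n\operatorname{Cov}\hat{\mathbf b}^U\to V$;*
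2. *$\sqrt n\,(\hat{\mathbf b}^U-\mathbf b^k)$ converges weakly to $N(0,V)$;*
3. *$\sqrt n\,(\hat{\mathbf b}^U-\hat{\mathbf b}^{LS}(k))\to0$ in probability.*

The proof rests on a projection bound which is uniform in $r$. Below, $K$ denotes constants depending only on $c$, possibly different in different places. Powers of $r$ are absorbed in $K^r$.

**Lemma 3.** *Let $\det\Gamma_n>c$ and $1\le r\le cn/2$. Let $h$ be a symmetric kernel whose $L^2$ norm under every product $F_{m_1}\times\dots\times F_{m_r}$ is at most $H$. Put*
$$\theta=\int h\,dF_k^r,\qquad\psi(\xi)=r\Bigl(\int h(\xi,\cdot)\,dF_k^{r-1}-\theta\Bigr).$$
*Then*
$$\Bigl\|U_r(h)-\theta-\sum_jw_j\psi(\xi_j)\Bigr\|_2\le\frac{K^rH}n .$$

*Proof.* By (3), $U_r(h)$ is defined. For $|J|\le cn/2$ the least eigenvalue of $\Gamma^J$ is at least $cn/2$, and the operator norm of $\Gamma^\emptyset-\Gamma^J$ is at most $|J|$. Hence $|w_j^J|\le2/(cn)$ and $|w_j^J-w_j|\le2|J|/(cn)^2$. It follows that
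$$|W(\mathbf j)|\le K^rn^{-r},\qquad|W(\mathbf j)-w_{j_1}\cdots w_{j_r}|\le K^rn^{-r-1}. \tag{15}$$

Decompose $h_{\mathbf j}=h(\xi_{j_1},\dots,\xi_{j_r})$ as
$$h_{\mathbf j}=\mathsf Eh_{\mathbf j}+\sum_{t=1}^r\bigl(\mathsf E[h_{\mathbf j}\mid\xi_{j_t}]-\mathsf Eh_{\mathbf j}\bigr)+R_{\mathbf j}.$$
By Lemma 1, the constant terms contribute $\theta$ to $U_r(h)$.

The decomposition is orthogonal, so $\|R_{\mathbf j}\|_2\le H$. The remainders of two tuples sharing at most one index are uncorrelated. At most $r^4n^{2r-2}$ pairs of tuples share two or more indices. So $\|\sum_{\mathbf j}W(\mathbf j)R_{\mathbf j}\|_2\le K^rH/n$.

The linear terms contribute $\sum_i\bigl(\gamma_i(\xi_i)-\mathsf E\gamma_i(\xi_i)\bigr)$, where
$$\gamma_i(\xi)=\sum_{t=1}^r\ \sum_{\mathbf j:\,j_t=i}W(\mathbf j)\int h(\xi,\cdot)\prod_{l\ne t}dP_{j_l}.$$
These integrals also make sense for tuples with repeated indices, and their $L^2(P_i)$ norms are at most $H$. Replace $W(\mathbf j)$ by $w_{j_1}\cdots w_{j_r}$. Then add the tuples with repetitions, of which there are at most $r^2n^{r-2}$ for each $t$ and $i$. By (15), these two operations change $\gamma_i$ by at most $K^rH/n^2$ in $L^2(P_i)$.

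Since $\sum_jw_jP_j=F_k$, the resulting function is $w_i(\psi+r\theta)$. It remains to sum over $i$ and to note that $\sum_iw_i\mathsf E\psi(\xi_i)=\int\psi\,dF_k=0$. ∎

*Proof of Theorem 4.* Unbiasedness follows from Theorem 3 and (3).

Let $s_r$ be the least singular value of a design matrix of $r$ independent rows with arbitrary fixed memberships. Given $p\ge1$, fix an integer $r_0>d-1+2p$. For $r\ge r_0$, select $N=\lfloor r/r_0\rfloor$ disjoint blocks of $r_0$ rows, with least singular values $s_{(1)},\dots,s_{(N)}$. Then $s_r^2\ge\sum_is_{(i)}^2$. By convexity and Lemma 2,
$$\mathsf E(r/s_r^2)^p\le(2r_0)^p\,\frac1N\sum_i\mathsf Es_{(i)}^{-2p}\le C_p, \tag{16}$$
where $C_p$ depends neither on $r$ nor on the memberships. Together with (11), this gives in $\mathcal M_q$
$$\|h_r\|_q\le Cr\quad\text{for all large } r \text{ and all memberships.} \tag{17}$$

Put $\eta(\xi)=x(y-x^T\mathbf b^k)$ for $\xi=(y,x)$. The errors are centered and independent of the regressors. So the function $\psi$ of Lemma 3 for the kernel $h_r$ is
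$$\psi_r(\xi)=\mathsf E\Bigl[r\Bigl(xx^T+\sum_{i=2}^rX_i'X_i'^T\Bigr)^{-1}\Bigr]\eta(\xi),$$
where the $X_i'$ are independent regressors from the $k$-th component.

By the law of large numbers, the matrix under the expectation tends to $D^{-1}$ almost surely. Its operator norm is at most $r/s_{r-1}^2$, which does not depend on $x$ and is bounded in $L^2$ by (16). So the expectation is bounded uniformly in $x$ and large $r$, and tends to $D^{-1}$. By dominated convergence, $\psi_r\to D^{-1}\eta$ in $L^2(F_m)$ for each $m$.

The sum $\sum_jw_j(\psi_r-D^{-1}\eta)(\xi_j)$ has zero mean, and $|w_j|\le1/(cn)$. So its $L^2$ norm is $o(n^{-1/2})$. Since $K^{r_n}=n^{o(1)}$, Lemma 3 and (17) yield
$$\bigl\|\sqrt n(\hat{\mathbf b}^U-\mathbf b^k)-D^{-1}Z_n\bigr\|_2\to0,\qquad Z_n=\sqrt n\sum_jw_j\eta(\xi_j). \tag{18}$$

In the $m$-th component $\eta=X(X^T\Delta_m+\varepsilon)$. Hence $\mathsf EZ_n=0$, and $\operatorname{Cov}Z_n\to\Sigma$ by (5) and (6). The Lindeberg condition holds because the coefficients in $Z_n$ are $O(n^{-1/2})$ and $\eta\in L^2(F_m)$ for all $m$. This proves statements 1 and 2.

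Finally, $\sqrt n(\hat{\mathbf b}^{LS}(k)-\mathbf b^k)=(\hat D^{(k)})^{-1}Z_n$. The matrix $\hat D^{(k)}$ has mean $D$, and its entries have variances $O(1/n)$. Statement 3 follows from (18). ∎

**Note.** The full sum in (9) need not be calculated. As with incomplete U-statistics [3], draw $N$ tuples uniformly at random, independently of each other and of the data, and average the values
$$n(n-1)\cdots(n-r+1)\,W(\mathbf j)\,h_r(\xi_{j_1},\dots,\xi_{j_r}).$$
The conditional mean of this average given the data is $\hat{\mathbf b}^U$, so it is exactly unbiased. By (15) and (17), the additional mean squared error is at most $n^{o(1)}/N$. Thus Theorem 4 remains true with $N=\lceil n^{1+\delta}\rceil$ for any $\delta>0$. For fixed $d$ and $M$, each draw takes $O(r)$ arithmetic operations once $\Gamma_n$ is known.

## 7 Confidence ellipsoids with finite mean volume

To keep the volume integrable we must also avoid inverting $\hat D^{(k)}$. So we estimate $D^{-1}$ directly by
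$$\hat C=U_r\bigl(r(\mathbf X^T\mathbf X)^{-1}\bigr),\qquad r=r_n .$$
For $\Sigma$ we use an estimator which is nonnegative definite by construction. Put
$$\hat\eta_j=X_j(Y_j-X_j^T\hat{\mathbf b}^U),\qquad\bar\eta^m=\frac1n\sum_ja_j^m\hat\eta_j,\qquad\hat\zeta_j=\hat\eta_j-\sum_mp_j^m\bar\eta^m,$$
$$\tilde\Sigma=\frac1n\sum_j(a_j^k)^2\hat\zeta_j\hat\zeta_j^T .$$
The confidence set is
$$B_\alpha^U=\bigl\{\hat{\mathbf b}^U+n^{-1/2}\hat C\,\tilde\Sigma^{1/2}v:\ \|v\|^2\le Q\bigr\}.$$
It is almost surely a bounded, possibly degenerate, ellipsoid. Let $\pi_d$ be the volume of the unit ball of $\mathbb R^d$.

**Theorem 5.** *Assume that*

1. *the model $\mathcal M_q$ holds with some $q>\max(2,d)$, and $\sigma_k^2>0$;*
2. *assumptions 2 and 3 of Theorem 4 hold.*

*Then, as $n\to\infty$,*

1. $\mathsf P\{\mathbf b^k\notin B_\alpha^U\}\to\alpha$;
2. $n^{d/2}\,\mathsf E\operatorname{vol}B_\alpha^U\to\pi_dQ^{d/2}\sqrt{\det V}$;
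3. $\mathsf E\sup_{\beta\in B_\alpha^U}\|\beta-\mathbf b^k\|=O(n^{-1/2})$.

*Proof.* By (15) and (16), $\|\hat C\|_p\le n^{o(1)}$ for every fixed $p$. Lemma 3 gives $\|\hat C-\mathsf E\hat C\|_2\le n^{-1/2+o(1)}$. By Lemma 1, the law of large numbers and (16), $\mathsf E\hat C\to D^{-1}$. Interpolating between the two norm bounds by the Hölder inequality, we get $\hat C\to D^{-1}$ in $L^p$ for every $p<\infty$.

In the same way, (15) and (17) give $\|\hat{\mathbf b}^U\|_q\le n^{o(1)}$, while $\|\hat{\mathbf b}^U-\mathbf b^k\|_2=O(n^{-1/2})$ by Theorem 4. So $\hat{\mathbf b}^U\to\mathbf b^k$ in $L^p$ for every $p<q$.

Let $\eta_j=\eta(\xi_j)$ and $\zeta_j=\eta_j-\mathsf E\eta_j$. The matrices $\zeta_j\zeta_j^T$ are independent and uniformly integrable, so
$$\frac1n\sum_j(a_j^k)^2\zeta_j\zeta_j^T\to\Sigma\quad\text{in probability.}$$
Next,
$$\|\hat\eta_j-\eta_j\|\le\|X_j\|^2\,\|\hat{\mathbf b}^U-\mathbf b^k\|. \tag{19}$$
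By (4) and (19), $\bar\eta^m\to\int\eta\,dF_m$ in probability. Therefore $n^{-1}\sum_j\|\hat\zeta_j-\zeta_j\|^2\to0$ in probability, and the Cauchy–Schwarz inequality gives $\tilde\Sigma\to\Sigma$.

We have $\operatorname{Cov}\eta_j\ge p_j^k\sigma_k^2D$, so $\Sigma\ge\alpha_k\sigma_k^2D$. Since $\alpha_k\ge1$ and $D$ is nonsingular by (1), $\Sigma$ is nonsingular. Thus $\hat C\tilde\Sigma^{1/2}$ converges in probability to the nonsingular matrix $D^{-1}\Sigma^{1/2}$. By Theorem 4,
$$n\bigl\|(\hat C\tilde\Sigma^{1/2})^{-1}(\hat{\mathbf b}^U-\mathbf b^k)\bigr\|^2$$
converges weakly to $\chi_d^2$. This proves statement 1.

From (4) and (19),
$$\|\tilde\Sigma^{1/2}\|\le K\Bigl(\frac1n\sum_j\|\eta_j\|^2\Bigr)^{1/2}+K\|\hat{\mathbf b}^U-\mathbf b^k\|\Bigl(\frac1n\sum_j\|X_j\|^4\Bigr)^{1/2}.$$
The first term is bounded in $L^q$ by the Minkowski inequality. The second is bounded in $L^p$ for each $p<q$ by the Hölder inequality. So, for large $n$, the matrices $\hat C\tilde\Sigma^{1/2}$ are bounded in $L^p$ for some $p>d$, and their determinants are uniformly integrable. Statements 2 and 3 now follow from
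$$\operatorname{vol}B_\alpha^U=\pi_d(Q/n)^{d/2}\bigl|\det(\hat C\tilde\Sigma^{1/2})\bigr|$$
and
$$\sup_{\beta\in B_\alpha^U}\|\beta-\mathbf b^k\|\le\|\hat{\mathbf b}^U-\mathbf b^k\|+\sqrt{Q/n}\,\|\hat C\tilde\Sigma^{1/2}\|.\qquad∎$$

**Note.** Under the assumptions of Theorem 1, the expectation in statement 3 is infinite for every set containing $\hat{\mathbf b}^{LS}(k)$, whichever covariance estimator is used. The component distributions of all four experiments in [12], including the Student errors, satisfy assumption 1 of Theorem 5.

## 8 Concluding remarks

As far as the existence of unbiased estimators is concerned, a sample from a mixture is equivalent to $\rho_k$ direct observations from the $k$-th component. We proved this for all functionals in convex models, and for regression coefficients with any prescribed order of integrability. In large samples the unbiased estimator has the same limit distribution as the weighted least squares one. Its normalized covariance and the normalized mean volume of its ellipsoid converge to the values suggested by that distribution.

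We did not carry out simulations, and the choice of $r$ for moderate samples remains to be studied. The factor $K^r$ in our bounds can be large when $\Gamma_n$ is nearly singular.

The sufficiency part of Theorem 3 covers the normal mixture model of [12]. The proof of necessity uses non-normal distributions, so it leaves open whether normality can lower the threshold.
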